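\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TN}{\mathrm{TN}}
\newcommand{\eps}{\epsilon}

\title{Sharp Uniform Limit Theory for Estimators of the Truncated Normal Distribution with Unknown Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borchert, Michael and Saunders estimate all four parameters of a truncated normal distribution with an expectation-solution (ES) algorithm, and give limit laws at a fixed point of a compact parameter space. We prove a finite-sample approximation that is uniform over all truncated normal distributions, with no restriction on where the root of the estimating equations is sought. The joint law of the estimators is close to the product of an efficient normal law, cut to a half-plane, and two extreme value laws. The worst-case error is of exact order $(\log n)^2/\sqrt n$. This gives the probability that the estimator exists, necessary and sufficient conditions for the usual limit laws along any sequence of parameters, and the laws that replace them otherwise. For a fixed distribution, we also show that the root is eventually unique and that the spectral condition previously assumed for convergence of the algorithm holds.
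\end{abstract}

\section{Introduction}

Inference for a normal distribution observed only inside an interval has a long history. With known bounds, the likelihood equations are classical \cite{Cohen} and may have no solution \cite{Mittal,Castillo}. With a known parent distribution, the bounds have minimum variance unbiased estimators \cite{Morimoto}. When both are unknown, likelihood theory for truncated exponential families shows that, at a fixed parameter value, not knowing the bounds costs nothing to first order \cite{BarLev,Dubinin}, and second-order expansions are available \cite{Akahira}. Truncation points that move into the tail have been studied by extreme value methods \cite{Beirlant}. Recent work on learning under unknown truncation gives finite-sample error bounds in high dimension \cite{Lee,Liu,Vari}. Those bounds depend on the retained normal mass and do not describe the distribution of the estimators.

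Borchert, Michael and Saunders \cite{BMS} combine a regression on order statistics with the unbiased bound estimators and solve the resulting equations by an ES algorithm. Their main theorem states that approximate roots in a compact parameter space are consistent. They then derive a normal limit for $(\hat\mu,\hat\sigma)$ and a separate exponential limit for each bound. Existence of a root is assumed, identifiability is checked only near the true value, and convergence of the algorithm rests on an assumed spectral condition. In their simulations, some estimates reach the edge of the imposed parameter space, and the exponential limit fits poorly at a bound where the density is low. Theory at a fixed parameter does not account for either effect.

In this paper we study the same equations on the whole parameter space, with constants that do not depend on the true distribution. Theorem~\ref{thm:expansion} gives a linear expansion of every root and decides when a root exists. Theorem~\ref{thm:main}, the main result, approximates the joint law of the four estimators with worst-case error of exact order $(\log n)^2/\sqrt n$. Theorem~\ref{thm:thresholds} finds the exact range of validity of the limit laws in \cite{BMS}. To our knowledge, no distributional approximation uniform over the whole family was available for any estimator of the four parameters.

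Several tools are borrowed. Conditioning on the sample extremes is the idea behind the conditional likelihood of \cite{BarLev}. Regression on quantiles is a Wasserstein projection, which is known to be efficient for the untruncated normal \cite{Amari}. Our quantile estimates are in the style of \cite{BL}, and the sign change argument goes back to \cite{Karlin}.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:alg} treats convergence of the algorithm. Section~\ref{sec:asym} contains the uniform theory. Section~\ref{sec:num} evaluates the thresholds for the designs of \cite{BMS}, and Section~\ref{sec:conc} concludes.

\section{Truncated Normal Distribution and ES Algorithm}\label{sec:setup}

Let $\Theta$ be the set of all $\theta=(\mu,\sigma,\tau_l,\tau_u)$ with $\mu\in\mathbb R$, $\sigma>0$ and $-\infty\le\tau_l<\tau_u\le\infty$. The law $\TN(\theta)$ is $N(\mu,\sigma^2)$ conditioned on $[\tau_l,\tau_u]$. Its density, distribution function and quantile function are $f_\theta,F_\theta,Q_\theta$, abbreviated to $f_0,F_0,Q_0$ at the true value $\theta_0$. We observe $X_1,\dots,X_n$ iid from $F_0$, with order statistics $x_1<\dots<x_n$.

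Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
\[
\eps_n=\frac{\log^2n}{n},\qquad \rho_n=\frac{\log^2n}{\sqrt n}.
\]
We take $n$ larger than an absolute constant. Except in Section~\ref{sec:alg} and Appendix~\ref{app:jac}, no error term depends on $\theta_0$.

\subsection{Estimating Equations}

Put $\tau_l^*=(\tau_l-\mu)/\sigma$, $\tau_u^*=(\tau_u-\mu)/\sigma$ and
\[
N=\frac{n}{\Phi(\tau_u^*)-\Phi(\tau_l^*)},\qquad n_l=N\Phi(\tau_l^*),\qquad n_u=N\{1-\Phi(\tau_u^*)\}.
\]
Thus $n_l$ and $n_u$ are the expected numbers of parent observations discarded on each side, and $N=n+n_l+n_u$. Let $\Phi(\xi_k)$ be the median of $\mathrm{Beta}(n_l+k,\,n_u+n+1-k)$, and let $y_k=\mu+\sigma\xi_k$. With $g$ the density of $\TN(\mu,\sigma,x_1,x_n)$, the equations of \cite{BMS} are equivalent to
\begin{gather}
\sum_k(x_k-y_k)=0,\qquad \sum_k(x_k-y_k)y_k=0,\label{eq:reg}\\
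\tau_l=x_1-\frac1{(n-1)g(x_1)},\qquad \tau_u=x_n+\frac1{(n-1)g(x_n)}.\label{eq:bounds}
\end{gather}
A \emph{root} is a solution of both in $\Theta$. One ES step, $\theta\mapsto T_n(\theta)$, regresses $x_k$ on $(1,\xi_k)$ to update $(\mu,\sigma)$ and then applies \eqref{eq:bounds}. The roots are its fixed points.

We identify $(x_k)$ and $(y_k)$ with step functions $x$ and $y$ on $(0,1)$, constant on each interval $((k-1)/n,k/n]$, and write $\|\cdot\|$ for the $L^2(0,1)$ norm. To allow for early stopping, call $\theta$ an \emph{$\eta$-root} if it satisfies \eqref{eq:bounds} and $\|\hat x-y\|\le\eta\,\mathrm{sd}(x)$, where $\hat x$ is the least squares fit of $x$ on $(1,y)$. The roots are the $0$-roots.

\subsection{Standardized Parameters}

Let $\mathcal I$ be the Fisher information for $(\mu,\sigma^2)$ at $\theta_0$ when the bounds are known. Write $\mathcal I=R^tR$, with $R$ upper triangular with positive diagonal, and let $H=(H_1,H_2)^t$ be $(R^t)^{-1}$ times the score. Then $H_1$ and $H_2$ are the orthonormal polynomials of degrees one and two for $F_0$. Define
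\begin{equation}\label{eq:beta}
\beta=\frac{\sigma_0^2}{\sigma^2}\,R\begin{pmatrix}\mu-\mu_0\\ \sigma^2-\sigma_0^2\end{pmatrix},\qquad
\gamma=\sigma_0^2R_{22},\qquad\text{so that}\quad \beta_2=\gamma\Big(1-\frac{\sigma_0^2}{\sigma^2}\Big).
\end{equation}
Expanding the squares shows that the log ratio of the $N(\mu,\sigma^2)$ and $N(\mu_0,\sigma_0^2)$ densities is $\beta^tH$ plus a constant. The map $(\mu,\sigma)\mapsto\beta$ is a homeomorphism onto the half-plane $\{\beta_2<\gamma\}$. In terms of the moments $\alpha_j$ of $\TN(0,1,\tau_{l0}^*,\tau_{u0}^*)$,
\begin{equation}\label{eq:gamma}
\gamma^2=\frac14\Big\{\alpha_4-\alpha_2^2-\frac{(\alpha_3-\alpha_1\alpha_2)^2}{\alpha_2-\alpha_1^2}\Big\}.
\end{equation}
By Property~\ref{pr:H} in Appendix~\ref{app:tn}, $\gamma$ is of the same order as $\mathrm{Var}(X_1)/\sigma_0^2$. It is small when $F_0$ is nearly uniform or nearly exponential.

\section{Numerical Properties of the Algorithm}\label{sec:alg}

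Theorem 1 of \cite{BMS} assumes that the Jacobian of the iteration at a root has spectral radius below one. We show that no such assumption is needed in large samples.

\begin{theorem}\label{thm:alg}
Fix $\theta_0$ with finite bounds. There are a neighborhood $\mathcal U$ of $\theta_0$, a norm, and $r<1$ such that, almost surely for all large $n$, $T_n$ maps $\mathcal U$ into itself and $\|DT_n\|\le r$ on $\mathcal U$. Hence $\mathcal U$ contains exactly one root, and the ES iterates converge to it geometrically from every point of $\mathcal U$.
\end{theorem}

\begin{proof}
Let $J_\theta=(Q_\theta-\mu)/\sigma$. Let $T(\theta)$ consist of the coefficients of the regression of $Q_0$ on $(1,J_\theta)$ in $L^2(0,1)$, followed by $(\tau_{l0},\tau_{u0})$. Then $T(\theta_0)=\theta_0$.

By Property~\ref{pr:median} in Appendix~\ref{app:jac}, $\xi_k(\theta)-J_\theta(k/n)\to0$ in $C^1$ near $\theta_0$, uniformly in $k$. Also $\max_k|x_k-Q_0(k/n)|\to0$ almost surely, and the corrections in \eqref{eq:bounds} are $O(1/n)$ together with their derivatives. Therefore $T_n\to T$ in $C^1$ near $\theta_0$, almost surely.

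By Property~\ref{pr:jac}, $DT(\theta_0)$ has spectral radius below one. So, for a suitable norm and some $r<1$, we have $\|DT\|<r$ on a closed ball $\mathcal U$ centered at $\theta_0$. For large $n$ the map $T_n$ is then a contraction of $\mathcal U$ into itself, and Banach's theorem applies.
\end{proof}

The matrix in \cite{BMS} is the Jacobian of the same iteration with $(n_l,n_u)$ appended as coordinates. This adds only zero eigenvalues, so their condition holds at this root.

\section{Asymptotic Properties of Estimators}\label{sec:asym}

The equations are equivariant under increasing affine maps of the data, and such maps leave $\beta$, $\gamma$ and $H(X_i)$ unchanged. In the proofs we therefore assume that $F_0$ has mean zero and variance one. Property~\ref{pr:H} then gives
\[
H_1(z)=z,\qquad H_2(z)=(z^2-m_3z-1)/d,\qquad |m_3|\le C,\quad c\le d\le C.
\]

Let $g_0$ be $f_0$ conditioned on $[x_1,x_n]$. For $\beta\in\mathbb R^2$ put
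\[
K(\beta)=\log\int e^{\beta^tH}g_0,\qquad g_\beta=e^{\beta^tH-K(\beta)}g_0,
\]
and let $q_\beta$ be the quantile function of $g_\beta$. When $\beta_2<\gamma$, $g_\beta$ is the density $g$ in \eqref{eq:bounds}. Finally, define
\[
\bar H=\frac1n\sum_iH(X_i),\qquad Z_n=\sqrt n\{\bar H-\nabla K(0)\},\qquad E_l=nF_0(x_1),\qquad E_u=n\{1-F_0(x_n)\}.
\]
Thus $Z_n$ is the standardized score, centered by its mean under $g_0$. The functions $\bar p$, $\ell$ and $\omega_\delta$ are defined in Appendix~\ref{app:tn}.

\subsection{Consistency}

We first isolate the event on which the rest of the argument is deterministic.

\begin{lemma}\label{lem:event}
On the event $\cE_n'=\{n^{-2}\le E_l,E_u\le2\log n\}$,
\[
|x_1|+|x_n|\le C\log n,\quad \|q_0-Q_0\|^2\le\frac{C\log n}n,\quad |\nabla K(0)|\le\frac{C\log^3n}n,\quad |\nabla^2K(0)-I|\le\frac{C\log^5n}n.
\]
There is an event $\cE_n\subset\cE_n'$, of probability at least $1-Cn^{-2}$, on which also
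\[
\|x-Q_0\|^2\le C\eps_n,\qquad |\bar H|\le C\|x-Q_0\|,\qquad |Z_n|\le C\log n.
\]
Moreover, $\E\|x-Q_0\|^2\le C\log n/n$.
\end{lemma}

\begin{proof}
Clearly $P(\cE_n')\ge1-4n^{-2}$. On $\cE_n'$, Property~\ref{pr:Q} bounds $x_1$ and $x_n$, and gives $|q_0-Q_0|\le C\omega_\delta$ with $\delta=4\log n/n$. Since $|q_0|+|Q_0|\le C\ell$, the other bounds in the first display follow from \eqref{eq:omega}.

The $U_k=F_0(x_k)$ are uniform order statistics. The binomial Chernoff bounds give
\[
P\{|\log(nU_k/k)|>t\}\le2\exp\{-k\min(t,t^2)/3\},
\]
and the same holds for $1-U_{n+1-k}$. Let $t_k=\max\{(9\log n/k)^{1/2},\,9\log n/k\}$. Let $\cE_n$ be the part of $\cE_n'$ on which both logarithms are at most $t_k$ in absolute value, for every $k$. A union bound gives its probability. On $\cE_n$, Property~\ref{pr:Q} yields
\[
|x_k-Q_0(k/(n+1))|\le\sqrt3\,(t_k+t_{n+1-k}),
\]
and $\sum_kt_k^2\le C\log^2n$. The step function with values $Q_0(k/(n+1))$ is within $C\omega_{1/n}$ of $Q_0$. This proves $\|x-Q_0\|^2\le C\eps_n$. The bound in expectation follows in the same way, because both logarithms have second moment at most $C/k$. Finally, apply the Cauchy--Schwarz inequality to $\bar H=\int\{H(x)-H(Q_0)\}$.
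\end{proof}

For $\beta_2<\gamma$, determine the bounds by \eqref{eq:bounds}, form $y$, and put $V(\beta)=\int(x-y)H'(y)$. This function is continuous, and its zeros are the roots. Because $H$ is quadratic,
\begin{equation}\label{eq:V}
V(\beta)=\bar H-\int H(y)-\big(0,\ \|x-y\|^2/d\big)^t.
\end{equation}
So \eqref{eq:reg} is close to the likelihood equation, as the next lemma makes precise.

\begin{lemma}\label{lem:local}
The following hold on $\cE_n$.
\begin{enumerate}
\item[(a)] For all $\beta$, $|\nabla K(\beta)-\nabla K(0)|\ge c\min(|\beta|,\log^{-2}n)$.
\item[(b)] If $|\beta|\le\log^{-2}n$ and $\beta_2<\gamma$, then $|V(\beta)+\beta-Z_n/\sqrt n|\le C(\eps_n+|\beta|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\beta|\le\log^{-2}n$, then $|\beta^tH|\le C$ on $[x_1,x_n]$, so $c\le g_\beta/g_0\le C$. For these $\beta$, the density $g_\beta$ has bounded mean and a standard deviation in $[c,C]$. Also $\nabla^2K(\beta)\succeq cI$, and the third derivatives of $K$ are bounded. Convexity of $K$ along rays gives (a). Taylor's theorem and Lemma~\ref{lem:event} give
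\begin{equation}\label{eq:taylor}
|\nabla K(\beta)-\nabla K(0)-\beta|\le C(\eps_n+|\beta|^2).
\end{equation}

Now let $\beta$ be as in (b). Each $g_{t\beta}$ with $0\le t\le1$ is a truncated normal density. Differentiating the equation that defines its quantile gives
\[
\partial_tq_{t\beta}(p)=-q_{t\beta}'(p)\int_0^p\beta^t\{H(q_{t\beta})-\nabla K(t\beta)\}.
\]
The integrand has integral zero over $(0,1)$ and is at most $C|\beta|\ell^2$ in absolute value. Hence the integral is at most $C|\beta|\bar p\,\ell(p)^2$ in absolute value. Property~\ref{pr:Q} gives $|\partial_tq_{t\beta}|\le C|\beta|\ell^2$, so $\|q_\beta-q_0\|\le C|\beta|$.

Property~\ref{pr:y} gives $|y-q_\beta|\le C\omega_{1/n}$. By \eqref{eq:omega} and the triangle inequality,
\begin{equation}\label{eq:xy}
\Big|\int H(y)-\nabla K(\beta)\Big|\le C\eps_n,\qquad \|x-y\|^2\le C\Big(\|x-Q_0\|^2+\frac{\log n}n+|\beta|^2\Big).
\end{equation}
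Substituting \eqref{eq:taylor} and \eqref{eq:xy} into \eqref{eq:V} proves (b).
\end{proof}

The next lemma rules out distant roots and takes the place of compactness.

\begin{lemma}\label{lem:global}
On $\cE_n$, every $\eta$-root with $\eta\le n^{-1/2}$ satisfies $|V(\beta)|\le C\eta$ and $|\beta|\le Cn^{-1/4}\log^3n$.
\end{lemma}

\begin{proof}
We first control the scale. Let $s$ and $s_0$ be the standard deviations of $g_\beta$ and $g_0$. Property~\ref{pr:y} gives $\|y-q_\beta\|\le Cs/\sqrt n$, and Lemma~\ref{lem:event} gives $\|x-q_0\|\le C\sqrt{\eps_n}$ and $s_0=1+o(1)$. By the lower bound on $Q'$ in Property~\ref{pr:Q},
\[
\mathrm{Cov}(q_0,q_\beta)=\frac12\iint\{q_0(p)-q_0(p')\}\{q_\beta(p)-q_\beta(p')\}\,dp\,dp'\ge\frac{s_0s}{24}.
\]
Hence the correlation of $x$ and $y$ is at least $1/24-o(1)$. It follows that $\hat x$ has bounded mean and a standard deviation in $[c,C]$. Since $\|\hat x-y\|\le C\eta$, the same is true of $y$, and so $c\le s\le C$. As $x-\hat x$ is orthogonal to $1$ and $y$,
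\begin{equation}\label{eq:orth}
\Big|\int(x-y)\Big|+\Big|\int(x-y)y\Big|\le C\eta.
\end{equation}
This proves the bound on $V$.

Next suppose $\beta\ne0$, and put $D=q_0-q_\beta$. The function $\log(g_\beta/g_0)$ is a nonconstant polynomial of degree at most two, so $g_\beta-g_0$ has at most two zeros in $(x_1,x_n)$. The two distribution functions agree at $x_1$ and $x_n$. By Rolle's theorem they agree at no more than one interior point. Thus $D$ has at most one zero in $(0,1)$, and there is $p_*\in[0,1]$ such that $D(p)(p-p_*)$ does not change sign.

Put $z_*=q_\beta(p_*)$, so that $|z_*|\le C\log n$. Property~\ref{pr:Q} gives
\[
c\int|D(p)|\,|p-p_*|\,dp\le\int|D|\,|q_\beta-z_*|=\Big|\int D\,(q_\beta-z_*)\Big|\le C\rho_n.
\]
For the last step, replace $q_0$ by $x$ and $q_\beta$ by $y$, at a cost of at most $C\sqrt{\eps_n}\log n$, and use \eqref{eq:orth}. Since $|D|\le C\log n$, splitting the integral at $|p-p_*|=n^{-1/4}$ gives $\int|D|\le Cn^{-1/4}\log^2n$. Therefore
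\[
|\nabla K(\beta)-\nabla K(0)|=\Big|\int\{H(q_\beta)-H(q_0)\}\Big|\le Cn^{-1/4}\log^3n,
\]
and Lemma~\ref{lem:local}(a) completes the proof.
\end{proof}

We can now state the uniform form of the consistency theorem.

\begin{theorem}\label{thm:expansion}
For every $\theta_0\in\Theta$, the following hold on $\cE_n$, and hence with probability at least $1-Cn^{-2}$.
\begin{enumerate}
\item[(i)] Every $\eta$-root with $\eta\le n^{-1/2}$ satisfies
\[
|\hat\beta-Z_n/\sqrt n|\le C(\eps_n+\eta),\qquad |\hat\beta|\le C\log n/\sqrt n.
\]
\item[(ii)] A root exists if $Z_{n,2}<\sqrt n\gamma-C\rho_n$, and none exists if $Z_{n,2}>\sqrt n\gamma+C\rho_n$.
\item[(iii)] Every root satisfies
\[
|nf_0(x_1)(x_1-\hat\tau_l)-1|+|nf_0(x_n)(\hat\tau_u-x_n)-1|\le C\rho_n(1+|Z_n|).
\]
\end{enumerate}
If $\theta_0$ is fixed and has finite bounds, then almost surely there is exactly one root in $\Theta$ for all large $n$, and it converges to $\theta_0$.
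\end{theorem}

\begin{proof}
Lemmas \ref{lem:local} and \ref{lem:global} give $|\hat\beta|=o(1)$ and
\[
|\hat\beta-Z_n/\sqrt n|\le C(\eta+\eps_n+|\hat\beta|^2).
\]
As $|Z_n|\le C\log n$, this first yields $|\hat\beta|\le C\sqrt{\eps_n}$ and then yields (i).

Every root has $\hat\beta_2<\gamma$, so (i) gives the second half of (ii). For the first half, consider the closed disc with center $Z_n/\sqrt n$ and radius $C_1\eps_n$, and suppose that it lies in $\{\beta_2<\gamma\}$. If $C_1$ is a large enough absolute constant, Lemma~\ref{lem:local}(b) shows that $\beta\mapsto\beta+V(\beta)$ maps the disc into itself. Brouwer's theorem gives a root.

On $[x_1,x_n]$ we have $|\log(g_{\hat\beta}/f_0)|\le C(|\hat\beta|\log^2n+\log n/n)$. Together with (i) and \eqref{eq:bounds}, this proves (iii).

For fixed $\theta_0$, the Borel--Cantelli lemma shows that $\cE_n$ occurs for all large $n$. Since $\gamma>0$, roots then exist. By (i) and (iii) they all converge to $\theta_0$, because $f_0$ is bounded below on its support. They therefore eventually lie in the set $\mathcal U$ of Theorem~\ref{thm:alg}, which contains only one root.
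\end{proof}

The maximum likelihood estimator has bounds $x_1,x_n$ and solves $\nabla K(\beta)=\bar H$. By Lemma~\ref{lem:local}(a) and \eqref{eq:taylor}, the same proof gives (i), with $\eta=0$, and (ii) for that estimator. For fixed $\theta_0$ with finite bounds, it is thus a valid starting value in Theorem~\ref{thm:alg}, and it is found by concave maximization.

\subsection{Rates of Convergence}

Let $Z$ be standard bivariate normal, and let $E,E'$ be standard exponential, all independent. We use the following form of the Berry--Esseen theorem.

\begin{lemma}[Result from \cite{Bentkus}]\label{lem:BE}
Let $Y_1,\dots,Y_m$ be iid in $\mathbb R^2$ with mean zero and identity covariance. For every convex set $A$ and every $t>0$,
\[
\Big|P\Big(m^{-1/2}\sum_iY_i\in A\Big)-P(Z\in A)\Big|\le\frac{C\,\E|Y_1|^3}{\sqrt m},\qquad P\{\mathrm{dist}(Z,\partial A)\le t\}\le Ct.
\]
\end{lemma}

For $0<e\le n/2$ define
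\[
\psi_l(e)=Q_0(e/n)-\tfrac1nQ_0'(e/n),\qquad \psi_u(e)=Q_0(1-e/n)+\tfrac1nQ_0'(1-e/n),
\]
and extend both functions as constants for $e>n/2$. Let $\mathcal S_n$ be the event that a root exists, and on $\mathcal S_n$ let $\hat\theta$ be any measurable choice of root. Put
\begin{align*}
\Delta_n(\theta_0)=\sup_{A,t_l,t_u}\Big|&P\big(\mathcal S_n,\ \sqrt n\hat\beta\in A,\ \hat\tau_l\le t_l,\ \hat\tau_u\le t_u\big)\\
&-P\big(Z\in A,\ Z_2<\sqrt n\gamma\big)\,P\{\psi_l(E)\le t_l\}\,P\{\psi_u(E')\le t_u\}\Big|,
\end{align*}
where $A$ ranges over the convex subsets of $\mathbb R^2$ and $t_l,t_u$ over $(-\infty,\infty]$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all large $n$,
\[
c\,\frac{\log^2n}{\sqrt n}\ \le\ \sup_{\theta_0\in\Theta}\Delta_n(\theta_0)\ \le\ C\,\frac{\log^2n}{\sqrt n}.
\]
In particular, $|P(\mathcal S_n)-\Phi(\sqrt n\gamma)|\le C\rho_n$ for every $\theta_0$.
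\end{theorem}

\begin{proof}
The lower bound is proved in Appendix~\ref{app:sharp}. For the upper bound, condition on values of $(x_1,x_n)$ in $\cE_n'$. The other $n-2$ observations, in random order, are iid with density $g_0$. Under $g_0$ the vector $H$ has mean $\nabla K(0)$, covariance $I+O(\log^5n/n)$ and bounded third moments. The two extremes contribute a fixed vector of length at most $C\rho_n$ to $Z_n$. Changing the mean and covariance of $Z$ by $O(\rho_n)$ changes its law by $O(\rho_n)$ in total variation. Hence Lemma~\ref{lem:BE} gives, on $\cE_n'$,
\begin{equation}\label{eq:cond}
\sup_{A\text{ convex}}|P(Z_n\in A\mid x_1,x_n)-P(Z\in A)|\le C\rho_n,\qquad \E(|Z_n|^2\mid x_1,x_n)\le C.
\end{equation}

Let $A'=A\cap\{z_2<\sqrt n\gamma\}$. By Theorem~\ref{thm:expansion}(i) and (ii), the events $\mathcal S_n\cap\{\sqrt n\hat\beta\in A\}$ and $\{Z_n\in A'\}$ can differ on $\cE_n$ only if $Z_n$ is within $C\rho_n$ of $\partial A'$. The outer and inner parallel sets of $A'$ are convex. By \eqref{eq:cond} and Lemma~\ref{lem:BE}, this has probability at most $C\rho_n$.

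We turn to the upper truncation bound; the lower one is symmetric. Put $w(e)=Q_0'(1-e/n)/n$. Since $1/Q_0'$ is positive and concave, $w'\le2w/n$ on $(0,n/2]$. Therefore
\[
-\psi_u'=w-w'\ge\tfrac12(w+|w'|).
\]
On an interval of length $h\le1$ that contains $e$, the integral of $w+|w'|$ is at least $hw(e)$. Thus, whenever the arguments lie in $(0,n/2]$,
\begin{equation}\label{eq:psi}
\psi_u(e+h)\le\psi_u(e)-\tfrac12hw(e),\qquad \psi_u(e-h)\ge\psi_u(e)+\tfrac12hw(e).
\end{equation}

On $\cE_n\cap\mathcal S_n$, Theorem~\ref{thm:expansion}(iii) says that $|\hat\tau_u-\psi_u(E_u)|\le\frac12hw(E_u)$ with $h=C\rho_n(1+|Z_n|)\le1$. Let $e_*=\inf\{e>0:\psi_u(e)\le t_u\}$. By \eqref{eq:psi}, the events $\{\hat\tau_u\le t_u\}$ and $\{\psi_u(E_u)\le t_u\}$ can then differ only if $|E_u-e_*|\le h$. Apply Chebyshev's inequality conditionally, using \eqref{eq:cond}. As the density of $E_u$ is at most one, this event has probability on $\cE_n'$ at most
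\[
\E\min\{1,\ C\rho_n^2(E_u-e_*)^{-2}\}\le C\rho_n.
\]

Up to an error $C\rho_n$, the first probability in $\Delta_n$ therefore equals
\[
P\{Z_n\in A',\ \psi_l(E_l)\le t_l,\ \psi_u(E_u)\le t_u\}.
\]
By \eqref{eq:cond}, the factor $P(Z\in A')$ can be taken out at a further cost $C\rho_n$. The remaining conditions restrict $E_l$ and $E_u$ to intervals. Uniformly in $a,b\ge0$,
\[
P(E_l>a,\ E_u>b)=\{1-(a+b)/n\}_+^n=e^{-a-b}+O(1/n),
\]
which completes the proof.
\end{proof}

\subsection{Thresholds for the Limit Laws}

Because Theorem~\ref{thm:main} is uniform, the true parameter may depend on $n$. For $0<\lambda<\infty$ define
\[
L_\lambda(e)=\frac{\lambda}{\lambda+e}-\lambda\log\Big(1+\frac e\lambda\Big),
\]
with limiting cases $L_0(e)=0$ and $L_\infty(e)=1-e$. Let $Z^\kappa$ be $Z$ conditioned on $Z_2<\kappa$. In the next theorem, $n_l$, $n_u$ and $N$ are evaluated at $\theta_0$.

\begin{theorem}\label{thm:thresholds}
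Let $\theta_0$ depend on $n$ and have finite bounds. Suppose that $\sqrt n\gamma\to\kappa$, $n_l\to\lambda_l$ and $n_u\to\lambda_u$, with limits in $[0,\infty]$. Then $P(\mathcal S_n)\to\Phi(\kappa)$. Conditionally on $\mathcal S_n$, the following limits hold jointly and are independent:
\begin{gather*}
\sqrt n\,R\begin{pmatrix}\hat\mu-\mu_0\\ \hat\sigma^2-\sigma_0^2\end{pmatrix}\rightsquigarrow\frac{\kappa Z^\kappa}{\kappa-Z_2^\kappa}\qquad(\text{read as }Z\text{ if }\kappa=\infty),\\
nf_0(\tau_{l0})(\hat\tau_l-\tau_{l0})\rightsquigarrow-L_{\lambda_l}(E),\qquad nf_0(\tau_{u0})(\hat\tau_u-\tau_{u0})\rightsquigarrow L_{\lambda_u}(E').
\end{gather*}
Consequently, along an arbitrary sequence of parameters with finite bounds:
\begin{enumerate}
\item[(a)] The condition $n\gamma^2\to\infty$ is necessary and sufficient for each of the following: $P(\mathcal S_n)\to1$; $\hat\sigma/\sigma_0\to1$ in probability; the first limit is $N(0,I)$.
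\item[(b)] The limit $1-E'$ for the upper bound holds if and only if $n_u\to\infty$. The limit $E-1$ for the lower bound holds if and only if $n_l\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $P(\mathcal S_n)\to\Phi(\kappa)\ge1/2$, and conditionally $\sqrt n\hat\beta\rightsquigarrow Z^\kappa$. By \eqref{eq:beta}, the first statistic equals $(\hat\sigma/\sigma_0)^2\sqrt n\hat\beta$, where $(\hat\sigma/\sigma_0)^2=\gamma/(\gamma-\hat\beta_2)$. The continuous mapping theorem gives its limit.

For the upper bound, let $\varphi=\phi\circ\Phi^{-1}$. For $e\le n/2$,
\[
nf_0(\tau_{u0})\{\psi_u(e)-\tau_{u0}\}=r_n(e)-\int_0^er_n,\qquad r_n(e)=\frac{\varphi(n_u/N)}{\varphi((n_u+e)/N)}.
\]
The function $\varphi$ is concave and vanishes at $0$ and $1$, so
\[
\frac{n_u}{n_u+e}\le r_n(e)\le\frac1{1-e/n}.
\]
If $\lambda_u=\infty$, this gives $r_n\to1$. If $\lambda_u<\infty$, then $(n_u+e)/N\to0$, and $\varphi(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$ gives $r_n(e)\to\lambda_u/(\lambda_u+e)$. In both cases dominated convergence yields the limit $L_{\lambda_u}(e)$. The lower bound is symmetric, and Theorem~\ref{thm:main} gives joint convergence and independence.

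For (a) and (b), pass to subsequences. If $\kappa<\infty$, then $\Phi(\kappa)<1$, the limit $\kappa/(\kappa-Z_2^\kappa)$ of $(\hat\sigma/\sigma_0)^2$ is almost surely not $1$, and the second coordinate of the first limit is bounded below. If $\lambda<\infty$, then $L_\lambda$ and $L_\infty$ are distinct continuous nonincreasing functions, so $L_\lambda(E)$ and $1-E$ have different laws.
\end{proof}

For fixed $\theta_0$ we have $\kappa=\lambda_l=\lambda_u=\infty$. With the delta method, this recovers Theorems 3 and 4 of \cite{BMS} for the root, without compactness. It also shows that the three limits are independent, and that the covariance is the information bound for known truncation points.

The threshold for consistency in (a) cannot be improved by another estimator.

\begin{proposition}
Let $\theta_1$ have the same bounds as $\theta_0$ and $\beta=(0,-\gamma)^t$, so that $\sigma_1^2=\sigma_0^2/2$. Every estimator $\tilde\sigma$ satisfies
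\[
\max_{j=0,1}P_{\theta_j}\{|\log(\tilde\sigma/\sigma_j)|>1/6\}\ge\tfrac14e^{-Cn\gamma^2}.
\]
\end{proposition}

\begin{proof}
Property~\ref{pr:H} gives $\gamma H_2\ge-C$, so $e^{-\gamma H_2}\le1-\gamma H_2+C\gamma^2H_2^2$. The Kullback--Leibler divergence for one observation is therefore $\log\E_{\theta_0}e^{-\gamma H_2(X_1)}\le C\gamma^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Section 2.4]{Tsybakov}, and $\log(\sigma_0/\sigma_1)>1/3$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

The simulations in \cite{BMS} truncate the standard normal to the intervals below or to their reflections. The table evaluates \eqref{eq:gamma}, the approximate probability that no root exists, and $n_u$, all at $n=100$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Interval & $[1,3]$ & $[-1,1]$ & $[-1,2]$ & $[-2,2]$\\
\hline
$\gamma$ & 0.107 & 0.141 & 0.282 & 0.452\\
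$\Phi(-\sqrt n\gamma)$ & 0.14 & 0.08 & 0.002 & $<10^{-5}$\\
$n_u$ & 0.86 & 23 & 2.8 & 2.4\\
\hline
\end{tabular}
\end{center}
We have not computed the constant in Theorem~\ref{thm:main}, so these values are only indicative. They are in line with the reported behavior: estimates reach the imposed boundary for designs such as $[1,3]$ and $[-1,1]$, and the exponential limit is inaccurate at the upper end of $[1,3]$.

\section{Conclusion}\label{sec:conc}

One approximation describes the ES estimator over all truncated normal distributions, and its worst-case error has order $(\log n)^2/\sqrt n$. The quantity $n\gamma^2$ governs existence and normality, while $n_l$ and $n_u$ govern the laws of the estimated bounds. Our results on uniqueness of the root and convergence of the algorithm hold for a fixed distribution, and the latter needs a starting value near the truth. Convergence from an arbitrary starting value remains open.

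\appendix

\section{Standard Truncated Normal Distributions}\label{app:tn}

For $0<p<1$ and $0<\delta\le1/2$, put
\[
\bar p=\min(p,1-p),\qquad \ell(p)=\log(e/\bar p),\qquad \omega_\delta(p)=\log(1+\delta/\bar p).
\]
Splitting the integrals at $\bar p=\delta$ gives
\begin{equation}\label{eq:omega}
\int\omega_\delta^2\le C\delta,\qquad \int\omega_\delta\,\ell^j\le C\delta\log^{j+1}(1/\delta)\quad(0\le j\le3).
\end{equation}

\begin{property}\label{pr:Q}
Let $Q$ be the quantile function of a truncated normal law with mean $m$ and standard deviation $s$. Then $1/Q'$ is concave, and
\[
\frac s{\sqrt2}\le Q'(p)\le\frac{\sqrt3\,s}{\bar p},\qquad |Q(p)-m|\le Cs\,\ell(p),\qquad |Q(p)-Q(p')|\le\sqrt3\,s\,|\mathrm{logit}\,p-\mathrm{logit}\,p'|.
\]
If $|p'-p|\le\delta$ and $\overline{p'}\ge\bar p/2$, then $|Q(p')-Q(p)|\le Cs\,\omega_\delta(p)$. In particular, conditioning on an interval of probability at least $1-\delta$ changes $Q$ by at most $Cs\,\omega_\delta$.
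\end{property}

\begin{proof}
The function $1/Q'=f\circ Q$ has the decreasing derivative $(\log f)'\circ Q$. Being positive and concave, it lies between $2\bar p$ and $2$ times its value at $1/2$. For any log-concave law, the squared density at the median lies in $[1/(12s^2),1/(2s^2)]$ by \cite[Proposition 4.1]{Bobkov}. This bounds $Q'$, and integration gives the other two displayed bounds.

Under the stated conditions on $p'$, both $|\log(p'/p)|$ and $|\log\{(1-p')/(1-p)\}|$ are at most $2\omega_\delta(p)$. Conditioning away tails of probabilities $\delta_1$ and $\delta_2$ replaces $p$ by $\delta_1+(1-\delta_1-\delta_2)p$, which meets those conditions.
\end{proof}

\begin{property}\label{pr:H}
If $F_0$ has mean zero and variance one, then $H_1(z)=z$ and $H_2(z)=(z^2-m_3z-1)/d$, with $|m_3|\le C$ and $c\le d\le C$. Also $\gamma=d/(2\sigma_0^2)\le C$.
\end{property}

\begin{proof}
The formulas follow by Gram--Schmidt orthogonalization, with $m_3=\E X_1^3$. Property~\ref{pr:Q} bounds the moments and gives $f_0\le\sqrt2$. A monic quadratic is at most $t$ in absolute value on a set of length at most $4\sqrt t$, so $d\ge c$. The score for $\sigma^2$ has leading coefficient $1/(2\sigma_0^4)$, so $R_{22}=d/(2\sigma_0^4)$. Finally, $\sigma_0\ge1$ because truncation does not increase the variance; see \eqref{eq:diag}, where the boundary term at an infinite bound is zero.
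\end{proof}

\begin{property}\label{pr:y}
Let $\theta$ satisfy \eqref{eq:bounds}. Let $q$ and $s$ be the quantile function and standard deviation of $\TN(\mu,\sigma,x_1,x_n)$. Then $|y-q|\le Cs\,\omega_{1/n}$.
\end{property}

\begin{proof}
Extend $g$ to $\mathbb R$ as a multiple of the normal density. If $x_1\le\mu$, then $\int_{\tau_l}^{x_1}g\le1/(n-1)$. Otherwise put $r=(x_1-\mu)/\sigma^2$. Log-concavity gives $g(z)\le g(x_1)e^{-r(z-x_1)}$ for all $z$, so $r\le g(x_1)$ and $r(x_1-\tau_l)\le1/(n-1)$. Hence
\[
\int_{\tau_l}^{x_1}g\le\frac{e^{1/(n-1)}}{n-1}\le\frac3n,
\]
and the same bound holds above $x_n$. Let $s'$ be the standard deviation of $F_\theta$. Property~\ref{pr:Q} gives $|q-Q_\theta|\le Cs'\omega_{1/n}$, and then \eqref{eq:omega} gives $s'\le2s$. It remains to prove that $|y-Q_\theta|\le Cs'\omega_{1/n}$.

The median of a beta law with both shapes above one lies between its mean and its mode \cite{GM}. As noted in \cite{BMS}, this gives
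\begin{equation}\label{eq:plot}
\frac{n_l+k-1}N\le\Phi(\xi_k)\le\frac{n_l+k}N.
\end{equation}
That is, $y_k=Q_\theta(p_k)$ with $(k-1)/n\le p_k\le k/n$. Property~\ref{pr:Q} now handles $1<k<n$.

For $k=1$, the beta law is stochastically larger than $\mathrm{Beta}(1,N)$, whose median is $1-2^{-1/N}\ge1/(2N)$. Thus $\Phi(\xi_1)\ge\max(n_l,1/2)/N$. The median of $F_\theta$ corresponds to the normal probability $(n_l+n/2)/N$. Since $\phi(\Phi^{-1}(t))/t$ is decreasing, on the interval from $y_1$ to that median we have
\[
f_\theta\ge\frac{\max(n_l,1/2)}{n_l+n/2}\,f_\theta(Q_\theta(1/2))\ge\frac c{ns'}.
\]
It follows that $0\le Q_\theta(1/n)-y_1\le Cs'$. For $p\le1/n$, Property~\ref{pr:Q} then gives
\[
|y_1-Q_\theta(p)|\le Cs'\{1+\log(1/(np))\}\le Cs'\omega_{1/n}(p).
\]
The case $k=n$ is symmetric.
\end{proof}

\section{Jacobian Derivation and Properties}\label{app:jac}

\begin{property}\label{pr:median}
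Near any $\theta_0$ with finite bounds, $\xi_k(\theta)-J_\theta(k/n)\to0$ in $C^1$, uniformly in $k$.
\end{property}

\begin{proof}
Put $c_l=n_l/n$ and $c_u=n_u/n$. These are smooth positive functions of $\theta$, and
\[
\Phi(J_\theta(p))=\frac{c_l+p}{1+c_l+c_u}.
\]
Convergence of the values follows from \eqref{eq:plot}.

Let $B\sim\mathrm{Beta}(a,b)$ have density $\pi$ and median $m$. The derivative in $a$ of its distribution function at the point $m$ is
\[
\mathrm{Cov}(1\{B\le m\},\log B)=-\tfrac12\E|\log(B/m)|.
\]
Integrating $\{z(1-z)\pi(z)\}'=\{a-(a+b)z\}\pi(z)$ over $(0,m)$ gives $m(1-m)\pi(m)=\frac12(a+b)\E|B-m|$. Therefore
\[
\frac{\partial m}{\partial a}=\frac{m(1-m)}{a+b}\,\frac{\E|\log(B/m)|}{\E|B-m|}.
\]
Here $a$ and $b$ are both of order $n$. So $\E|B-m|$ is of order $n^{-1/2}$, and Taylor's theorem gives $\E|\log(B/m)|=\E|B-m|/m+O(1/n)$. Hence $\partial_am\sim(1-m)/(a+b)$, and by symmetry $\partial_bm\sim-m/(a+b)$, uniformly in $k$. After multiplication by $n$, these agree up to $o(1)$ with the derivatives of $(c_l+k/n)/(1+c_l+c_u)$ in $c_l$ and $c_u$.
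\end{proof}

\begin{property}\label{pr:jac}
For every $\theta_0$ with finite bounds, the eigenvalues of $DT(\theta_0)$ are real and lie in $(-1,1)$.
\end{property}

\begin{proof}
Take $\mu_0=0$ and $\sigma_0=1$. Let $Y\sim F_0$ have mean $\alpha$, and put $W=Y-\alpha$ and $m_j=\E W^j$. The last two rows of $DT(\theta_0)$ vanish. Write its upper left block as $I-M$.

Identify a perturbation $(\dot\mu,\dot\sigma)$ with the linear function $v(z)=\dot\mu+\dot\sigma z$. Its score is $Yv(Y)$, centered. The regression defining $T$ has zero residual at $\theta_0$, so $Mv$ is the projection of the perturbation $\dot Q$ of $Q_\theta$ onto the linear functions of $Q_0$. For every quadratic $h$, differentiating $\int h(Q_\theta)$ gives
\[
\int\dot Q\,h'(Q_0)=\mathrm{Cov}\{h(Y),Yv(Y)\}.
\]
In the basis $(1,W)$, therefore,
\[
M=\begin{pmatrix}m_2&m_3+\alpha m_2\\[4pt] \dfrac{m_3}{2m_2}&\dfrac{m_4-m_2^2+\alpha m_3}{2m_2}\end{pmatrix},\qquad \det M=2\gamma^2>0.
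\]

We claim that $\alpha m_3\ge0$. Suppose $\alpha>0$. For $z>0$, the difference $f_0(\alpha+z)-f_0(\alpha-z)$ is negative as long as both points lie in the support. Its integral against $z$ over $(0,\infty)$ is zero, so the support extends further to the right of $\alpha$ than to the left. The difference thus changes sign once, from negative to positive, and its integral $m_3$ against $z^3$ is positive. The case $\alpha<0$ is symmetric.

It follows that $M_{12}M_{21}\ge0$ and $\mathrm{tr}\,M>0$, so both eigenvalues of $M$ are real and positive. Since $f_0'(z)=-zf_0(z)$, integration by parts gives
\begin{equation}\label{eq:diag}
M_{11}=m_2=1-\big[(z-\alpha)f_0(z)\big]_{\tau_{l0}}^{\tau_{u0}},\qquad
M_{22}=1-\frac{\big[(z-\alpha)\{(z-\alpha)^2-m_2\}f_0(z)\big]_{\tau_{l0}}^{\tau_{u0}}}{2m_2}.
\end{equation}
A nonnegative variable with a log-concave density has standard deviation at most its mean \cite{BMP}. Applied to $Y-\tau_{l0}$ and $\tau_{u0}-Y$, this shows that $(z-\alpha)^2\ge m_2$ at both bounds. Hence $M_{11}<1$ and $M_{22}\le1$, and the eigenvalues of $M$ lie in $(0,2)$.
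\end{proof}

\section{Sharpness of the Rate}\label{app:sharp}

Take $\tau_{l0}^*=n^{1/8}$ and $\tau_{u0}=\infty$. We show that
\begin{equation}\label{eq:bias}
P(\mathcal S_n,\ \hat\beta_2>0)\ge\tfrac12+c\rho_n.
\end{equation}
The lower bound in Theorem~\ref{thm:main} then follows by taking $A=\{z_2>0\}$ and $t_l=t_u=\infty$.

\paragraph{The fitted law.}
If $Y\sim\TN(0,1,a,\infty)$, then $a(Y-a)$ has density proportional to $e^{-z-z^2/(2a^2)}$ on $z>0$. After standardization, therefore, $\tau_{l0}\to-1$, $\sigma_0\sim n^{1/8}$, and $\gamma$ is of order $n^{-1/4}$. On $\cE_n$, Theorem~\ref{thm:expansion} shows that a root exists and that $|\hat\beta|=o(\gamma)$. Hence $\hat\sigma\sim n^{1/8}$, and the fitted normal log density has slope $-1+o(1)$ on $[-2,C\log n]$. Also $x_n\ge\frac12\log n$. At the root we thus have
\[
x_1-\hat\tau_l\le C/n,\qquad \hat\tau_l^*\sim n^{1/8},\qquad N\ge n^4,\qquad n_u\le n.
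\]

Let $r$ be the quantile function of $\TN(\hat\mu,\hat\sigma,x_1,\infty)$. For $|\beta|\le\gamma/2$, the normal density with parameter $\beta$, conditioned on $[x_1,\infty)$, is at most $Ce^{-z/2}$. Its moments are therefore bounded. The law $F_0$ puts mass at most $2\log n/n$ below $x_1$, and $H$ is bounded there. Taylor's theorem now gives
\begin{equation}\label{eq:r}
\int H(r)=\hat\beta+O(\log n/n+|\hat\beta|^2).
\end{equation}

\paragraph{The plotting positions.}
For $0\le j<n$, the number $1-\Phi(\xi_{n-j})$ is the median of $\Gamma/S$. Here $\Gamma$ and $S$ are gamma variables with shapes $a=n_u+j+1\in[1,2n]$ and $N+1$, and $S-\Gamma$ is independent of $\Gamma$. The median of $\Gamma$ exceeds $a-1/3$ \cite{Chen}, and its density on $[a-0.35,\,a-1/3]$ is at least $c/\sqrt a$. Hence
\[
P\Big(\frac\Gamma S\le\frac{a-0.4}N\Big)\le P(\Gamma\le a-0.35)+P\Big(\frac SN>1+\frac{0.05}a\Big)\le\frac12-\frac c{\sqrt a}+\frac{Ca^2}N<\frac12.
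\]
So $1-\Phi(\xi_{n-j})\ge(n_u+j+0.6)/N$. The fitted normal law gives $[x_1,\infty)$ mass at most $(n+n_u)/N$. It follows that $y_{n-j}\le r(1-(j+0.6)/n)$.

Put $h(t)=\{r(1-t)-x_1\}^2$ for $0<t\le1$, and $h(t)=0$ for $t>1$. The fitted density is decreasing, so $h$ is convex and nonincreasing. Therefore
\[
h\Big(\frac{j+0.6}n\Big)\le n\int_{j/n}^{(j+1)/n}h-0.1\Big\{h\Big(\frac{j+0.6}n\Big)-h\Big(\frac{j+1.6}n\Big)\Big\}.
\]
Sum over $j$, and use $h(0.6/n)\ge c\log^2n$ and $y\ge x_1-C/n$. This gives
\begin{equation}\label{eq:deficit}
\int(y-x_1)^2\le\int(r-x_1)^2-c\eps_n.
\end{equation}

\paragraph{The bias.}
Let $\mathcal G$ be the event that $\|x-Q_0\|^2\le\log^{3/2}n/n$ and $E_u\le\log^{1/2}n$, and work on $\cE_n\cap\mathcal G$. The law with quantile function $r$ gives $(x_n,\infty)$ mass at most $C\log^{1/2}n/n$. Indeed, its density is within a constant factor of $f_0$ up to $10\log n$, and its mass beyond that point is $O(n^{-5})$. Properties \ref{pr:Q} and \ref{pr:y} then give $\int|y-r|\le C\log^{3/2}n/n$. With \eqref{eq:deficit}, this yields
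\[
\int H_2(y)\le\int H_2(r)-c\eps_n.
\]
By Lemma~\ref{lem:event}, Theorem~\ref{thm:expansion}(i) and \eqref{eq:xy}, we also have $|\hat\beta|^2+\|x-y\|^2\le C\log^{3/2}n/n$. Substituting these bounds and \eqref{eq:r} into \eqref{eq:V}, with $V(\hat\beta)=0$, shows that for some absolute $c_1>0$,
\[
\hat\beta_2\ge\bar H_2+c_1\eps_n\qquad\text{on }\cE_n\cap\mathcal G.
\]

On all of $\cE_n$, the function $H_2$ is positive above $x_n$, so $\partial_2K(0)\le C\log n/n$. Theorem~\ref{thm:expansion}(i) then gives $\hat\beta_2\ge\bar H_2-C\eps_n$. Combining the two bounds,
\begin{equation}\label{eq:final}
P(\mathcal S_n,\ \hat\beta_2>0)\ge P(\bar H_2>-c_1\eps_n)-P(\mathcal G^c,\ |\bar H_2|\le C\eps_n)-Cn^{-2}.
\end{equation}
By the Berry--Esseen theorem, the first term is at least $1/2+c\rho_n$.

For the second term, split the sample into two halves. The quantity $\|x-Q_0\|^2$ is the squared Wasserstein distance from the empirical law to $F_0$, and it is convex in the empirical law. So on $\mathcal G^c$, one of the halves either has squared distance above $\log^{3/2}n/n$ or has no point above $Q_0(1-\log^{1/2}n/n)$. For each half this has probability $o(1)$, by Markov's inequality and Lemma~\ref{lem:event} in the first case and directly in the second. Given that half, the Berry--Esseen theorem for the other half bounds the probability of $|\bar H_2|\le C\eps_n$ by $C\rho_n$. The second term in \eqref{eq:final} is therefore $o(\rho_n)$, which proves \eqref{eq:bias}. \qed

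\end{document}
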